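\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\dep}{\mathfrak d}
\newcommand{\mm}{\mathfrak m}
\newcommand{\one}{\mathbf 1}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A sharp cooling criterion for CBO]{A sharp cooling criterion for Consensus--Based Optimization with finitely many particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

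\begin{abstract}
We study the time--discrete Consensus--Based Optimization (CBO) algorithm with a fixed number $N\ge2$ of particles. Along the run, the additive noise level $\delta_n$ decreases to zero, while the rescaling parameter tends to $1$ and the inverse--temperature to infinity. For generic smooth multimodal objectives, we prove that the consensus point converges almost surely to the set of global minimizers if and only if $\sum_n\delta_n^{\,p\dep_*}=\infty$. Here $p$ is an explicit exponent of the noise, and $\dep_*$ is the number of coordinates that must be changed to improve on the worst local minimizer. This is a counterpart of Hajek's theorem on simulated annealing, but the critical schedule is polynomial, and it depends neither on barrier heights, nor on $N$, nor on the initial data. We also obtain convergence rates, and a sufficient condition which covers non--discrete sets of minimizers.
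\end{abstract}

\maketitle

\section{Introduction}

Consensus--Based Optimization (CBO) minimizes a function with a swarm of particles which only need to evaluate it. The method was introduced in \cite{PTTM,CCTT}. It pulls every particle towards a weighted average of the swarm, and perturbs it with a noise proportional to its distance from that average. Its global convergence is usually studied by letting the number of particles tend to infinity. The algorithm that one runs, however, has a fixed number of particles and a fixed time step. We ask when \emph{this} algorithm converges to the exact global minimum.

Given $f:\RR^d\to\RR$, the problem is to
\begin{equation*}
\text{find }\; x_*\in\mc M:=\argmin_{x\in\RR^d}f(x).
\end{equation*}
We consider the Euler--Maruyama scheme, with step $h>0$, of the rescaled CBO studied by Huang, Kouhkouh and Sun \cite{HKS}, and we let its parameters depend on the iteration $n\geq1$:
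\begin{equation}\label{CBO}
X^i_{n+1}=X^i_n-\lambda h\,(X^i_n-\kappa_n\mm_n)+\sigma\sqrt h\,\big(\delta_n I_d+D(X^i_n-\kappa_n\mm_n)\big)\,\xi^i_{n+1},\qquad i\in[N].
\end{equation}
The $\xi^i_n$ are independent standard Gaussian vectors, independent of the initial data, and $D(x)=\operatorname{diag}(|x_1|,\dots,|x_d|)$ is the anisotropic diffusion of \cite{CJLZ}. The \emph{consensus point} is
\begin{equation*}
\mm_n:=\frac{\sum_{i}X^i_n\,e^{-\alpha_nf(X^i_n)}}{\sum_{i}e^{-\alpha_nf(X^i_n)}}.
\end{equation*}
For $\alpha_n=\infty$, it is the position of the best particle, ties being broken by the smallest index. The standard CBO corresponds to $\kappa_n=1$ and $\delta_n=0$.

\subsection{The finite--swarm problem in the literature}

The existing results are of two kinds. The first kind goes through the mean--field limit. In \cite{FKR,BRV1}, a prescribed accuracy is reached at a finite time, provided that $N$ is large in terms of that accuracy. The paper \cite{HKS} treats the iterated limit $t\to\infty$, $\alpha\to\infty$ for the mean--field equation with constant $\kappa$ and $\delta>0$, and \cite{FHKM} does so for a model with purely additive noise. Bianchi, Dragomir and Priser \cite{BDP} obtain long--time bounds for a finite swarm with additive noise. Their best particle approaches a neighborhood of $x_*$ whose radius vanishes as $N\to\infty$. In all these results, the error disappears only in the limit of infinitely many particles.

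The second kind works directly with a fixed swarm \cite{KHJK,BHW,HHK}. The particles are shown to reach a consensus, and the consensus is shown to be nearly optimal when the initial data are well prepared, or when one of the initial particles is already close to $x_*$. Such results do not describe how a swarm leaves a wrong basin.

For simulated annealing, the corresponding question has a complete answer. Hajek \cite{Haj88} proved, on a finite state space, that a decreasing temperature $T_n\to0$ leads to the global minimizers in probability if and only if $\sum_n e^{-E_*/T_n}=\infty$, where $E_*$ is the depth of the deepest non--global local minimum. We know of no necessary and sufficient condition of this type for CBO. Time--dependent parameters are listed as an open direction in \cite[\S6.2]{HKS} and in \cite[Remark 2]{BDP}.

\subsection{Motivation and the \emph{annealed} CBO}

The diffusion coefficient $\delta I_d+D(\cdot)$ is the sum of an additive and a multiplicative part. In the analysis of \cite{HKS}, the constant $\delta$ provides ellipticity, and its value does not enter the limit. In the experiments of the same paper, its value is decisive: with $\alpha=10^{15}$, the success rates are highest for small positive $\delta$ and $\kappa$ close to $1$, and they drop to zero at $\delta=0$ \cite[\S5]{HKS}. This suggests letting $\delta_n\to0$, $\kappa_n\to1$ and $\alpha_n\to\infty$, and asking how fast $\delta_n$ may decrease.

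The answer comes from the interplay of the two parts of the noise. At a local minimizer, the additive part keeps the swarm at a size of order $\delta$. At each step, every coordinate of the distance from a particle to the consensus point is roughly multiplied by an independent copy of
\begin{equation*}
A:=|1-\lambda h+\sigma\sqrt h\,\zeta|,\qquad\zeta\sim\mc N(0,1).
\end{equation*}
These factors usually contract. With probability of order $\delta^p$, however, they carry one coordinate from size $\delta$ to size $1$, where $p$ is the positive root of
\begin{equation}\label{def p}
\EE[A^p]=1 .
\end{equation}
A move in $j$ coordinates at once should therefore have probability of order $\delta^{pj}$, however high the barrier in between. Let $\|x\|_0$ be the number of non--zero coordinates of $x$. We define the \emph{coordinate depth} of a non--global local minimizer $z$, and the depth of $f$, by
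\begin{equation}\label{def depth}
\dep(z):=\min\{\|y-z\|_0:\ f(y)<f(z)\},\qquad \dep_*:=\max_z\dep(z)\in\{1,\dots,d\},
\end{equation}
with $\dep_*:=1$ if there is no such $z$.

Several ingredients of this picture are known. Equation \eqref{def p} gives the tail exponent of Kesten \cite{Kes} and Goldie \cite{Gol} for random affine recursions. Hodgkinson and Mahoney \cite{HM} pointed out that such tails help stochastic optimizers to change basin. Fast cooling with heavy--tailed proposals goes back to Szu and Hartley \cite{SH}; see \cite{ERY} for algebraic rates by other means. The benefit of anisotropic noise on separable objectives was proved for large swarms in \cite{BRV2}; see also \cite{FR}. What has to be understood here is the interaction. The scheme keeps no record of its best point, the best value is not monotone, and the consensus point is moved by the same particles whose tails we need to estimate.

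\subsection{Highlights}

The following statements hold for every $N\ge2$ and all initial data, under Assumptions \ref{assum f} and \ref{assum par} below.
\begin{itemize}
\item \textbf{A necessary and sufficient condition.} For a generic Morse function with a non--global local minimizer (Corollary \ref{cor iff}),
\begin{equation*}
\dist(\mm_n,\mc M)\to0\ \text{ almost surely}\quad\Longleftrightarrow\quad\sum_{n}\delta_n^{\,p\dep_*}=\infty .
\end{equation*}
The condition is sufficient for every Morse function. As $h\to0$, one has $p\to1+2\lambda/\sigma^2$.
\item \textbf{Polynomial rates.} If $f$ is Morse with a unique global minimizer, and $\delta_n=n^{-\gamma}$ with $0<\gamma\le1/(p\dep_*)$, then $|\mm_n-x_*|=O(n^{-\gamma}\log n)$ almost surely (Corollary \ref{cor rate}). For instance, two particles can minimize the Rastrigin function at the rate $n^{-1/2}\log n$ in every dimension.
\item \textbf{Degenerate and non--discrete minimizers.} Without the Morse condition, convergence still holds when $\sum_n\delta_n^{\,q}=\infty$, for an exponent $q$ which depends neither on $f$ nor on $N$ (Theorem \ref{thm general}).
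\end{itemize}

\subsection{Strategy and organization}

We call the best particle the \emph{leader}. The basic observation is a dichotomy. If the leader is unlikely to be replaced at the next step, the swarm contracts. If it is likely to be replaced, the best value decreases. The proof then has three steps.

\underline{\textit{Step 1.}}
\begin{equation*}
\left.\begin{aligned}
&\text{\textbullet\ Contraction of the swarm (Lemma \ref{lem spread})}\\
&\text{\textbullet\ Gain from a new leader (Lemma \ref{lem gain})}
\end{aligned}\ \right\}\Rightarrow
\begin{array}{c}\text{Lyapunov estimates}\\ \text{(Theorem \ref{thm lyap}, Lemma \ref{lem exp})}\end{array}
\end{equation*}

\underline{\textit{Step 2.}}
\begin{equation*}
\left.\begin{aligned}
&\text{\textbullet\ Confinement of the leader (Lemma \ref{lem conf})}\\
&\text{\textbullet\ Products of multipliers (Lemma \ref{lem mult})}
\end{aligned}\ \right\}\Rightarrow
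\begin{array}{c}\text{Escape rate from a minimizer}\\ \text{(Theorems \ref{thm upper} and \ref{thm lower})}\end{array}
\end{equation*}

\underline{\textit{Step 3.}}
\begin{equation*}
\left.\begin{aligned}
&\text{\textbullet\ Limit of the best value (Theorem \ref{thm limit})}\\
&\text{\textbullet\ Lyapunov estimates and escape rate}
\end{aligned}\ \right\}\Rightarrow
\begin{array}{c}\textbf{Cooling criterion}\\ \text{(Corollary \ref{cor iff})}\end{array}
\end{equation*}

\textbf{Section \ref{sec useful}} contains the assumptions and the one--step estimates. \textbf{Section \ref{sec leader}} describes the long--time behavior of the leader. The main results are stated and proved in \textbf{Section \ref{sec main}}. \textbf{Section \ref{sec practical}} gives examples, and \textbf{Section \ref{sec conclusion}} a summary and open questions. \textbf{Appendix \ref{app}} reduces finite inverse--temperatures to $\alpha_n=\infty$.

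\section{Useful estimates}\label{sec useful}

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, and $B_r(z)$ for a closed ball. The index $k\in[d]$ always denotes a coordinate. Conditioning on the history $\mc F_n$ up to time $n$ is denoted by $\PP_n$ and $\EE_n$. By conditioning on the initial data, we may assume that they are deterministic. Positive constants $c,C$ may change from line to line and never depend on $n$. The phrase ``$n$ large'' refers to a deterministic threshold.

\begin{assum}\label{assum f}
The objective function has the following properties.
\begin{enumerate}
\item $f\in C^2(\RR^d)$, the gradient $\nabla f$ is $L$--Lipschitz, and there is $c_f>0$ such that $x\cdot\nabla f(x)\ge c_f|x|^2$ outside a ball.
\item The set of critical values of $f$ has empty interior.
\item There are $C_f>0$ and $\chi\in(0,1]$ such that, for every unit cube $Q$, every $t\in\RR$ and every $\varepsilon>0$, the set $\{x\in Q:|f(x)-t|\le\varepsilon\}$ has measure at most $C_f\varepsilon^\chi$.
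\end{enumerate}
\end{assum}

We call $f$ \emph{Morse} if its Hessian is invertible at every critical point. By (1), its critical set $\mc Z$ is then finite, and
\begin{equation}\label{morse}
|\nabla f(x)|\ge c\,\dist(x,\mc Z)\qquad\forall x\in\RR^d.
\end{equation}

\begin{remark}
If $f$ is Morse or real analytic, then (1) implies (2) and (3). Indeed, (2) follows from the finiteness of $\mc Z$ or from Sard's theorem. On a distant cube, one partial derivative has modulus at least $1$, so (3) only concerns a compact set. In the Morse case, $\{|\nabla f|\le u\}$ has measure $O(u^d)$. Covering the rest by cubes of side $cu$ gives the bound $C(u^d+\varepsilon u^{-2})$, and one takes $u=\varepsilon^{1/(d+2)}$. In the analytic case, some directional derivative of positive order is non--zero near each point, and van der Corput's sublevel estimate applies \cite{CCW}.
\end{remark}

\begin{assum}\label{assum par}
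We have $N\ge2$, and $\lambda,\sigma,h>0$ satisfy $\sigma^2+\lambda^2h\le2\lambda$. Moreover, for some $K_0\geq1$:
\begin{enumerate}
\item $\delta_n>0$ is non--increasing, $n^{K_0}\delta_n$ is non--decreasing, and $\delta_n\log n\to0$;
\item $\kappa_n\in(0,1]$ and $1-\kappa_n\le K_0\delta_n^2$;
\item $\alpha_n\in(0,\infty]$, and $\alpha_n\ge(n/\delta_n)^{2+(d+2)/\chi}$ for $n$ large.
\end{enumerate}
\end{assum}

Both assumptions are in force in the rest of the paper. A geometrically growing $\alpha_n$ satisfies (3) for every $f$. We shall often use that $\delta_{n+1}\ge(1-K_0/n)\delta_n$, that $\delta_n\ge cn^{-K_0}$, and that $\delta_l\le2^{K_0}\delta_n$ for $l\ge n/2$.

Let $i_n$ be the index of the leader and $b_n:=X_n^{i_n}$ its position. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem alpha}
The law of the whole trajectory of \eqref{CBO} is equivalent to the law obtained with $\alpha_n\equiv\infty$. Moreover, $|\mm_n-b_n|=o(\delta_n)$ almost surely.
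\end{lemma}

Our main results assert that certain events have full or positive probability. It therefore suffices to prove them for $\alpha_n\equiv\infty$, and \emph{from now on $\mm_n=b_n$}. By Assumption \ref{assum f}(3), ties have probability zero after the first step. We set $a:=1-\lambda h$, $s:=\sigma\sqrt h$, and
\begin{gather*}
F_n:=f(b_n),\qquad g_n:=|\nabla f(b_n)|,\qquad Y^i_n:=X^i_n-b_n,\qquad e_n:=(1-\kappa_n)b_n,\\
\tilde b_{n+1}:=X^{i_n}_{n+1},\qquad G_{n+1}:=f(\tilde b_{n+1})-F_{n+1}\ge0,\qquad\Xi_{n}:=1+\sum_i|\xi^i_n| .
\end{gather*}
Thus $\tilde b_{n+1}$ is the new position of the old leader, and $G_{n+1}$ is the gain from replacing it. We call $n$ \emph{tame} if $|e_n|\le\delta_n$. If $b_n$ lies in a fixed compact set, then $|e_n|\le C\delta_n^2$, so that $n$ is tame as soon as it is large.

In coordinates, \eqref{CBO} reads
\begin{equation}\label{update}
X^i_{n+1,k}-b_{n,k}=aY^i_{n,k}-\lambda h\,e_{n,k}+s\big(\delta_n+|Y^i_{n,k}+e_{n,k}|\big)\xi^i_{n+1,k}.
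\end{equation}
In particular $|\tilde b_{n+1}-b_n|\le C(\delta_n+|e_n|)\Xi_{n+1}$. Define the \emph{multipliers}
\begin{equation*}
A^i_{n+1,k}:=|a+s\operatorname{sgn}(Y^i_{n,k})\,\xi^i_{n+1,k}|,\qquad\operatorname{sgn}(0):=1 .
\end{equation*}
The signs are predictable. Hence the multipliers of particle $i$ after time $n$ are independent copies of $A$, and they are independent of the $\sigma$--field generated by $\mc F_n$ and by the noise of the other particles. Since $s|\xi^i_{n+1,k}|\le|a|+A^i_{n+1,k}$, there is $C_0\ge1$ such that
\begin{equation}\label{affine}
\Big|\,|X^i_{n+1,k}-b_{n,k}|-A^i_{n+1,k}|Y^i_{n,k}|\,\Big|\le C_0(\delta_n+|e_n|)(1+A^i_{n+1,k}).
\end{equation}

The condition $\sigma^2+\lambda^2h\le2\lambda$ is the mean--square stability condition $\EE[A^2]\le1$. The function $q\mapsto\EE[A^q]$ is strictly convex, equals $1$ at $q=0$, and tends to infinity. So \eqref{def p} has a unique positive root, $p\ge2$, and $\EE[A]<1$. We fix $\theta\in(\EE[A],1)$. The following lemma is a standard application of Cram\'er's change of measure.

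\begin{lemma}\label{lem mult}
Let $P_t=A_1\cdots A_t$ be products of independent copies of $A$, with $P_0=1$.
\begin{enumerate}
\item $\sum_{t\ge0}\PP(P_t\ge x)\le Cx^{-p}$ for all $x>0$.
\item There are $\nu,c>0$ and $C_*\ge1$ such that, for every $J>1$, the numbers
\begin{equation*}
\psi_t:=\PP\big(P_u\ge8e^{\nu u}\text{ for }1\le u\le t,\ \ P_u<J\text{ for }u<t,\ \ J\le P_t\le C_*J\big)
\end{equation*}
satisfy $\sum_{t\ge1}\psi_t\ge cJ^{-p}$, and $\psi_t=0$ for $t>1+\nu^{-1}\log J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\QQ$ be the law under which each factor is reweighted by $A^p$. Then $\PP(E)=\EE_\QQ[P_t^{-p};E]$ for events $E$ determined by $A_1,\dots,A_t$. Under $\QQ$, $\log P_t$ is a random walk with drift $\mu=\EE[A^p\log A]$, which is positive by strict convexity. The walk is transient, so its expected number of visits to an interval of length one is uniformly bounded \cite[VI.10]{Fel}. Summing over the intervals $[\log x+j,\log x+j+1)$, $j\ge0$, gives (1).

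Take $\nu=\mu/2$. By the law of large numbers, $\inf_{u\ge1}e^{-\nu u}P_u/A_1$ is positive $\QQ$--almost surely. It is independent of $A_1$, which is unbounded. Hence $c_0:=\QQ(P_u\ge8e^{\nu u}\ \forall u\ge1)>0$. By Lorden's inequality \cite{Lor}, the mean overshoot of the walk over any positive level is at most $\EE_\QQ[(\log^+A)^2]/\mu$. For $C_*$ large, the overshoot over $\log J$ thus exceeds $\log C_*$ with $\QQ$--probability at most $c_0/2$, and $\sum_t\psi_t\ge(C_*J)^{-p}c_0/2$. The last claim follows from $e^{\nu(t-1)}\le P_{t-1}<J$.
\end{proof}

We measure the size of the swarm, and the likelihood of a change of leader, by
\begin{equation*}
Z_n:=1+\frac1{\delta_n}\sum_i|Y^i_n|_1,\qquad H_n:=\log Z_n,\qquad\pi_n(R):=\PP_n\big(|b_{n+1}-\tilde b_{n+1}|>R\delta_n\big).
\end{equation*}
Note that $\pi_n(0)=\PP_n(G_{n+1}>0)$.

\begin{lemma}\label{lem spread}
One always has $Z_{n+1}\le C\,\Xi_{n+1}(1+|e_n|/\delta_n)Z_n$. There are $c_1,\pi_0,C_1>0$ such that the following holds for $n$ large and tame.
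\begin{enumerate}
\item $Z_{n+1}\le\tilde Z_{n+1}+C|b_{n+1}-b_n|/\delta_n$, where $\tilde Z_{n+1}\ge0$ and $\EE_n\tilde Z_{n+1}\le\theta Z_n+C$.
\item For each $R\ge0$, $H_{n+1}-H_n\le\Theta^R_{n+1}$, where $|\Theta^R_{n+1}|\le C(R+\Xi_{n+1})$. If $\pi_n(R)\le\pi_0$ and $Z_n\ge C_1(1+R)$, then $\EE_n\Theta^R_{n+1}\le-c_1$.
\item If $\pi_n(0)\le\pi_0$, then $\EE_n\Theta^0_{n+1}\le-c_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde Z_{n+1}:=1+\delta_{n+1}^{-1}\sum_i|X^i_{n+1}-b_n|_1$. As $b_{n+1}$ is one of the particles,
\begin{equation*}
Z_{n+1}\le\tilde Z_{n+1}+N|b_{n+1}-b_n|_1/\delta_{n+1}\le(N+1)\tilde Z_{n+1}.
\end{equation*}
Together with \eqref{affine} and $\delta_n/\delta_{n+1}\to1$, this proves the first claim and (1).

If $|b_{n+1}-\tilde b_{n+1}|\le R\delta_n$, then $|b_{n+1}-b_n|\le(R+C\Xi_{n+1})\delta_n$. Using $\log x\le x-1$, we can therefore take
\begin{equation*}
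\Theta^R_{n+1}:=\frac{\tilde Z_{n+1}+C(R+\Xi_{n+1})}{Z_n}-1+\log(N+1)\,\one\{|b_{n+1}-\tilde b_{n+1}|>R\delta_n\}.
\end{equation*}
Its conditional mean is at most $\theta-1+C(1+R)/Z_n+\pi_n(R)\log(N+1)$. This gives (2) with $c_1=(1-\theta)/3$, for $C_1$ large and every sufficiently small $\pi_0$.

Suppose finally that $Z_n<C_1$. By \eqref{update}, the new positions of the leader and of one other particle are independent, with densities at least $c\delta_n^{-d}$ on $B_{\delta_n}(b_n)$. The level sets of $f$ are null, so the pairs $(x,x')$ of points of this ball with $f(x')<f(x)$ fill half of the product. Hence $\pi_n(0)\ge c'$ for a constant $c'>0$. Choosing $\pi_0<c'$, we see that (3) follows from (2).
\end{proof}

We shall use the following anti--concentration bound. Let $X$ be Gaussian with mean $x$ and independent coordinates, whose standard deviations lie in $[s\delta/2,2s\delta]$. Then
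\begin{equation}\label{anti}
\sup_{t\in\RR}\PP\big(|f(X)-t|\le u\big)\le\frac{Cu}{\delta|\nabla f(x)|}+\frac{C\delta^2}{u}\qquad\forall u>0 .
\end{equation}
Indeed, $\nabla f(x)\cdot(X-x)$ is Gaussian with standard deviation at least $s\delta|\nabla f(x)|/2$, and the Taylor remainder exceeds $u$ with probability at most $C\delta^2/u$.

\begin{lemma}\label{lem gain}
There are $c_2>0$ and $K_1\ge1$ such that, if $n$ is tame, $g_n\ge K_1\delta_n$ and $\pi_n(0)>\pi_0$, then $\PP_n(G_{n+1}\ge c_2\delta_ng_n)\ge\pi_0/2$.
\end{lemma}

\begin{proof}
Given $\mc F_n$, the point $\tilde b_{n+1}$ is independent of $t:=\min_{j\ne i_n}f(X^j_{n+1})$, and $G_{n+1}=(f(\tilde b_{n+1})-t)^+$. For $K_1$ large, the gradient of $f$ at the mean $b_n-\lambda he_n$ has norm at least $g_n/2$. So \eqref{anti} gives
\begin{equation*}
\PP_n(0<G_{n+1}<c_2\delta_ng_n)\le Cc_2+C/(c_2K_1).
\end{equation*}
This is at most $\pi_0/2$ if we choose $c_2$ small and then $K_1$ large.
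\end{proof}

We can now combine the two lemmas. We say that the swarm is \emph{$K$--clustered at $z$} at time $n$ if all particles lie in $B_{K\delta_n}(z)$.

\begin{theorem}\label{thm lyap}
There are $\Lambda,K_2>0$ such that $V_n:=F_n+\Lambda\delta_n^2H_n$ satisfies, for $n$ large,
\begin{equation}\label{lyap}
\EE_nV_{n+1}-V_n\le-\delta_n^2+C\delta_n^2\,\one\{g_n\le K_2\delta_n\}.
\end{equation}
If $f$ is Morse, there is $K_3>0$ such that the event in \eqref{lyap} can be replaced by the event that the swarm is $K_3$--clustered at a critical point.
\end{theorem}

\begin{proof}
Write $\delta=\delta_n$ and $\mc D:=\EE_nV_{n+1}-V_n$. We have $x\cdot\nabla f(x)\ge c_f|x|^2-C$ everywhere, and $1-\kappa_n\le K_0\delta^2$. Hence, for $n$ large,
\begin{align*}
\EE_nf(\tilde b_{n+1})-F_n&\le-\lambda h(1-\kappa_n)\,b_n\cdot\nabla f(b_n)+C(\delta^2+|e_n|^2)\\
&\le C_2\delta^2-c(1-\kappa_n)|b_n|^2 .
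\end{align*}
Take $\Lambda:=(C_2+1)/c_1$. Since $\delta_{n+1}\le\delta$ and $H_{n+1}\ge0$,
\begin{equation}\label{drift}
\mc D\le C_2\delta^2-c\,|e_n||b_n|-\EE_nG_{n+1}+\Lambda\delta^2\,\EE_n[H_{n+1}-H_n].
\end{equation}

\textit{Step 1. (Proof of \eqref{lyap}.)} If $n$ is not tame, then $|b_n|\ge1/(K_0\delta)$, and Lemma \ref{lem spread} gives $\EE_n[H_{n+1}-H_n]\le C|e_n|/\delta$. Thus $\mc D\le(C\delta^2-c)|e_n|/\delta\le-\delta^2$ for $n$ large.

Let $n$ be tame. Then \eqref{drift} gives $\mc D\le C_3\delta^2-\EE_nG_{n+1}$, and it gives $\mc D\le-\delta^2$ whenever $\EE_n\Theta^R_{n+1}\le-c_1$ for some $R$. This covers the case $\pi_n(0)\le\pi_0$. If $\pi_n(0)>\pi_0$ and $g_n>K_2\delta$ with $K_2$ large, Lemma \ref{lem gain} yields $\EE_nG_{n+1}\ge(C_3+1)\delta^2$. This proves \eqref{lyap}.

\textit{Step 2. (A distant particle rarely ties with the leader.)} Let $f$ be Morse and $n$ tame. We claim that, for every particle $X:=X^j_{n+1}$, every $t\in\RR$ and every $R\ge1$,
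\begin{equation}\label{far tie}
\PP_n\big(|X-b_n|>R\delta/2,\ |f(X)-t|\le R^{1/4}\delta^2\big)\le CR^{-1/4}.
\end{equation}
In law, $X=X'+X''$ with independent summands and $X''\sim\mc N(0,\frac12s^2\delta^2I_d)$. The part of the event on which $\dist(X',\mc Z)\ge\sqrt R\delta$ has probability at most $CR^{-1/4}$, by \eqref{morse} and by \eqref{anti} applied conditionally on $X'$. The part on which $|X''|>\sqrt R\delta$ has probability at most $C/R$. On the rest, $X$ is within $2\sqrt R\delta$ of one of the finitely many critical points, and some coordinate of $X-b_n$ has modulus at least $R\delta/(2\sqrt d)$. By \eqref{update}, each coordinate of $X-b_n$ is Gaussian, with a mean bounded by $C$ times its standard deviation. Its density at a point $y$ is therefore at most $C/|y|$. So this last part has probability at most $CR^{-1/2}$, and \eqref{far tie} follows.

\textit{Step 3. (The Morse case.)} For $j\ne i_n$, we may apply \eqref{far tie} with $t=f(\tilde b_{n+1})$, by independence. Since $\PP_n(|\tilde b_{n+1}-b_n|>R\delta/2)\le C/R$, we get
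\begin{equation*}
\PP_n(G_{n+1}>R^{1/4}\delta^2)\ge\pi_n(R)-CR^{-1/4}.
\end{equation*}
Fix $R$ so large that $\pi_n(R)>\pi_0$ implies $\EE_nG_{n+1}\ge(C_3+1)\delta^2$. By Lemma \ref{lem spread}(2), we then have $\mc D\le-\delta^2$ whenever $Z_n\ge C_1(1+R)$. So $\mc D>-\delta^2$ requires both $Z_n<C_1(1+R)$ and $g_n\le K_2\delta$. By \eqref{morse}, the swarm is then $K_3$--clustered at a critical point, for a suitable $K_3$.
\end{proof}

Lastly, we need an exponential version, in the spirit of the drift analysis of \cite{Haj82}.

\begin{lemma}\label{lem exp}
Fix a compact set $\mc K$ and $0<\phi_1\le\phi_2$. For every sufficiently small $w>0$, there are $K,\beta_0,c_3>0$ with the following property. If $n$ is large, $b_n\in\mc K$, $g_n\ge K\delta_n$, and $\phi\in[\phi_1,\phi_2]$ is $\mc F_n$--measurable, then
\begin{equation*}
\EE_n\exp\Big(\beta\Big[\phi\,\frac{F_{n+1}-F_n}{\delta_ng_n}+w(H_{n+1}-H_n)\Big]\Big)\le e^{-c_3\beta}\qquad\forall\beta\in(0,\beta_0].
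\end{equation*}
\end{lemma}

\begin{proof}
Let $v=\tilde b_{n+1}-b_n$ and $K\ge K_1$. The bracket is at most
\begin{equation*}
\Delta:=\phi\,\frac{\nabla f(b_n)\cdot v+L|v|^2/2}{\delta_ng_n}-\phi_1c_2\one\{G_{n+1}\ge c_2\delta_ng_n\}+w\Theta^0_{n+1},
\end{equation*}
and $|\Delta|\le C\Xi_{n+1}^2$. As $|e_n|\le C\delta_n^2$, the first term has conditional mean at most $C(\delta_n+1/K)$. The sum of the other two has mean at most $-wc_1$ if $\pi_n(0)\le\pi_0$, and at most $-\phi_1c_2\pi_0/2+Cw$ otherwise. Taking $w$ small, and then $K$ and $n$ large, we obtain $\EE_n\Delta\le-2c_3$ for some $c_3>0$. The inequality $e^x\le1+x+x^2e^{|x|}$ gives $\EE_ne^{\beta\Delta}\le1-2c_3\beta+C\beta^2$ for small $\beta$, which concludes the proof.
\end{proof}

\section{On the leader}\label{sec leader}

In \S\ref{sub limit} we show that the best value converges. In \S\ref{sub conf} we show that, near a non--degenerate minimizer, the leader stays at a distance of order $\delta_n$ from it. The probability of leaving such a minimizer is bounded from above in \S\ref{sub upper} and from below in \S\ref{sub lower}.

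\subsection{Long--time limit of the best value}\label{sub limit}

\begin{theorem}\label{thm limit}
Almost surely, $F_n$ converges to a finite limit $F_\infty$.
\end{theorem}

\begin{proof}
\textit{Step 1. (A priori bounds.)} Choose $\ell_0$ such that $|\nabla f|\ge1$ on $\{f>\ell_0\}$. For $m$ large, \eqref{lyap} shows that $(V_n)_{n\ge m}$, stopped when $F_n\le\ell_0$, is a supermartingale. It is bounded below, hence convergent. Since $F_n\le V_n$, we conclude that $\liminf_nF_n<\infty$ almost surely.

Also, \eqref{lyap} gives $\EE V_n\le Cn$, so that $\EE|b_n|\le Cn$. By \eqref{affine},
\begin{equation}\label{crude}
|Y^i_{n+1,k}|\le A^i_{n+1,k}|Y^i_{n,k}|+C(1+|b_n|)(1+A^i_{n+1,k})+|b_{n+1}| .
\end{equation}
Since $\EE[A]<1$, it follows that $\EE|Y^i_n|_1\le Cn$ and $\EE Z_n\le Cn^{K_0+1}$.

\textit{Step 2. (Upcrossings.)} Let $\min f<\ell_1<\ell_2$, and suppose that $[\ell_1,\ell_2]$ contains no critical value. While $F_n\in[\ell_1,\ell_2]$, Lemma \ref{lem exp} applies with $\phi=g_n$. Fix $w$ and $\beta$ small, and let $m$ be large. Applying the lemma with $\beta\delta_n/\delta_m$ in place of $\beta$, we see that
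\begin{equation*}
\exp\big(\beta\,(F_n-\ell_1+w\delta_nH_n)/\delta_m\big),\qquad n\ge m,
\end{equation*}
is a supermartingale up to the first $n\ge m$ with $F_n\notin[\ell_1,\ell_2]$. Let $E_m$ be the event that $F_{m-1}<\ell_1$ and that this exit occurs above $\ell_2$. If $F_{m-1}<\ell_1$, then $F_m\le f(\tilde b_m)\le\ell_1+C\delta_m\Xi_m^2$. By optional stopping and the Cauchy--Schwarz inequality,
\begin{equation*}
\PP(E_m)\le e^{-\beta(\ell_2-\ell_1)/\delta_m}\,\EE\big[e^{C\beta\Xi_m^2}Z_m^{\beta w}\big]\le Cm^{K_0+1}e^{-\beta(\ell_2-\ell_1)/\delta_m}.
\end{equation*}
This is summable because $\delta_m\log m\to0$. So $F_n$ crosses $[\ell_1,\ell_2]$ upwards only finitely often.

The critical values form a compact set with empty interior. Hence every open interval in $(\min f,\infty)$ contains such an interval $[\ell_1,\ell_2]$ with rational endpoints, and $\liminf_n F_n=\limsup_n F_n$ almost surely.
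\end{proof}

\subsection{Confinement near a minimizer}\label{sub conf}

In the rest of this section, $z$ is a local minimizer with a positive definite Hessian. We fix $r_0\in(0,1)$ such that, on $B_{r_0}(z)$, both $\sqrt{f(x)-f(z)}$ and $|\nabla f(x)|$ lie between $c|x-z|$ and $C|x-z|$. Given a large starting time $m$, we define
\begin{equation*}
r_n:=\min\Big\{r_0,\frac{n\delta_n}{\log n}\Big\},\qquad\tau:=\inf\{n\ge m:\ |b_n-z|>r_n\}.
\end{equation*}
Note that $\delta_n\log n=o(r_{n})$. For $m\le n<\tau$ we set
\begin{equation*}
U_n:=\sqrt{F_n-f(z)}\,/\,\delta_n,\qquad\Gamma_n:=\exp\big(\beta(U_n+wH_n)\big),
\end{equation*}
and we set $\Gamma_n:=0$ for $n\ge\tau$. Thus $U_n$ is comparable to $|b_n-z|/\delta_n$ and to $g_n/\delta_n$. From $F_{n+1}\le f(\tilde b_{n+1})\le f(z)+L|\tilde b_{n+1}-z|^2/2$ we get
\begin{equation}\label{one step}
F_{n+1}-f(z)\le C\delta_n^2(U_n+\Xi_{n+1})^2\qquad\text{for }m\le n<\tau .
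\end{equation}
In particular, if $n+1<\tau$, then $U_{n+1}$ and $|b_{n+1}-b_n|/\delta_n$ are at most $C(U_n+\Xi_{n+1})$.

\begin{lemma}\label{lem conf}
Let $w$ be sufficiently small, and then $\beta$ sufficiently small. For $m$ large, $\EE_m\Gamma_n\le C(1+\Gamma_m)$ for all $n\ge m$. Consequently, there is $C_4$ such that
\begin{equation}\label{log bound}
\PP_m(n<\tau,\ U_n>C_4\log n)\le C(1+\Gamma_m)\,n^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\beta w\le1$. Let $\hat Z_n:=Z_n^{\beta w}\one\{n<\tau\}\le\Gamma_n$, and suppose $n<\tau$. On $\{n+1<\tau\}$ we have $U_{n+1}\le Cn/\log n$, so $(1-\delta_{n+1}/\delta_n)U_{n+1}\le C/\log n$. By concavity of the square root, if $U_n>0$,
\begin{equation*}
U_{n+1}\le U_n+\phi\,\frac{F_{n+1}-F_n}{\delta_ng_n}+\frac C{\log n},\qquad\phi:=\frac{g_n}{2\delta_nU_n}\in[c,C].
\end{equation*}
If $U_n$ exceeds a large constant, Lemma \ref{lem exp} gives $\EE_n\Gamma_{n+1}\le\theta_1\Gamma_n$ with $\theta_1:=e^{-c_3\beta/2}$. Otherwise, \eqref{one step} and Lemma \ref{lem spread} give $\Gamma_{n+1}\le e^{C\Xi_{n+1}}\hat Z_n$. In both cases,
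\begin{equation*}
\EE_n\Gamma_{n+1}\le\theta_1\Gamma_n+C_5\hat Z_n .
\end{equation*}
Let $\theta_2:=\theta^{\beta w}<1$. By Lemma \ref{lem spread}(1), Jensen's inequality and $\Gamma_n\ge e^{\beta U_n}$, for every $\varepsilon>0$,
\begin{equation*}
\EE_n\hat Z_{n+1}\le\big(\theta Z_n+C(1+U_n)\big)^{\beta w}\le\theta_2\hat Z_n+\varepsilon\Gamma_n+C_\varepsilon .
\end{equation*}
Take $C_6=2C_5/(1-\theta_2)$ and $\varepsilon=(1-\theta_1)/(2C_6)$. Then $\Phi_n:=\Gamma_n+C_6\hat Z_n$ satisfies $\EE_n\Phi_{n+1}\le\frac12(1+\max\{\theta_1,\theta_2\})\Phi_n+C$. Iteration gives the first claim, and Markov's inequality gives \eqref{log bound} with $C_4=2/\beta$.
\end{proof}

The motion of the leader acts on the other particles through the \emph{forcing}
\begin{equation*}
S_{n+1}:=4C_0\delta_n+|b_{n+1}-b_n|+|\tilde b_{n+1}-b_n| .
\end{equation*}
Fix $i$ and $k$, drop them from the notation, and put $y_n:=|Y_n|+2C_0\delta_n$. For tame $n$, \eqref{affine} yields
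\begin{equation}\label{recursion}
\big||Y_{n+1}|-A_{n+1}|Y_n|\big|\le(1+A_{n+1})S_{n+1},\qquad y_{n+1}\le A_{n+1}y_n+S_{n+1}.
\end{equation}
If $i$ is the leader at time $n$, we simply have $y_{n+1}\le S_{n+1}$. On $\{n+1<\tau\}$ we have $S_{n+1}\le C\delta_n(U_n+\Xi_{n+1})$. So Lemma \ref{lem conf} gives, for every $q\ge1$,
\begin{equation}\label{moments}
\EE_m\big[(S_n/\delta_n)^q;\ n<\tau\big]\le C_q(1+\Gamma_m)\qquad\forall n>m.
\end{equation}

The forcing depends on the multipliers of particle $i$. The following device removes this dependence. Suppose that $i$ is not the leader at a time $u\in[m,\tau)$. Delete it, and let the other $N-1$ particles evolve from time $u$ by the same rule and with the same noise. We call this the \emph{reduced swarm}, and we mark its quantities with a prime. It has three properties.
\begin{itemize}
\item It is a function of $\mc F_u$ and of the noise of the particles $j\ne i$.
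\item It agrees with the true swarm as long as $i$ has not become the leader.
\item It satisfies $\EE_u[(S'_n/\delta_n)^q;n<\tau']\le C_q(1+\Gamma_u)$ for $n>u$.
\end{itemize}
For $N\ge3$, the last property is \eqref{moments}, because we can choose the same $w,\beta$ for $N$ and $N-1$ particles, and $\Gamma'_u\le\Gamma_u$. For $N=2$, it follows from $S'_n\le C\delta_n\Xi_n$.

\subsection{Upper bound on the escape probability}\label{sub upper}

Suppose now that $z$ is not a global minimizer. The upper bound involves a variant of \eqref{def depth} in which ties count:
\begin{equation*}
\dep^-(z):=\min\{\|y-z\|_0:\ y\ne z,\ f(y)\le f(z)\},\qquad1\le\dep^-(z)\le\dep(z).
\end{equation*}

\begin{theorem}\label{thm upper}
Fix $K>0$. If $m$ is large and the swarm is $K$--clustered at $z$ at time $m$, then
\begin{equation*}
\PP_m(\tau\le m')\le\frac Cm+C\sum_{n=m}^{m'}\delta_n^{\,p\,\dep^-(z)}\qquad\forall m'>m.
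\end{equation*}
\end{theorem}

\begin{proof}
We have $\tau>m$ and $\Gamma_m\le C$. Put $S_m:=(2K+2C_0)\delta_m$, so that $y_m\le S_m$. Let $\Omega$ be the event that $U_n\le C_4\log n$ and $\Xi_{n+1}\le\log n$ for all $n\in[m,\tau)$. By \eqref{log bound}, $\PP_m(\Omega^c)\le C/m$. It suffices to show that, for every $n\ge m$,
\begin{equation}\label{goal upper}
\PP_m(\Omega,\ \tau=n+1)\le C\theta^{n/2}+C\delta_n^{\,p\,\dep^-(z)}.
\end{equation}

\textit{Step 1. (An exit requires a long jump.)} By compactness, there is $r>0$ such that every $y$ with $|y-z|\ge r_0$ and $f(y)\le f(z)+r$ has at least $\dep^-(z)$ coordinates with $|y_k-z_k|\ge4r$.

On $\Omega\cap\{\tau=n+1\}$, the points $b_n$ and $\tilde b_{n+1}$ are within $C\delta_n\log n$ of $z$, and $F_{n+1}\le f(z)+C(\delta_n\log n)^2$ by \eqref{one step}. If $b_{n+1}$ were in $B_{r_0}(z)$, we would get $|b_{n+1}-z|\le C\delta_n\log n<r_{n+1}$, a contradiction. Hence there are a particle $i\ne i_n$ and a set $I$ of $\dep^-(z)$ coordinates such that $|X^i_{n+1,k}-b_{n,k}|\ge3r$ for $k\in I$. By \eqref{affine}, $A^i_{n+1,k}\,y^i_{n,k}\ge2r$ for $k\in I$. By a union bound, we may regard $i$ and $I$ as fixed.

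Let $n_0\in[m,n]$ be the smallest time such that $i$ is never the leader during $[n_0,n]$. Then $y^i_{n_0,k}\le S_{n_0}$, and \eqref{recursion} gives
\begin{equation*}
\sum_{l=n_0}^nS_l\,\Pi_{l,k}\ge2r\quad\forall k\in I,\qquad\text{where }\ \Pi_{l,k}:=A^i_{l+1,k}\cdots A^i_{n+1,k}.
\end{equation*}
On our event, $S_l\le1$ for $m\le l\le n$. By Markov's inequality, outside an event of probability $C\theta^{n/2}$, the terms with $l<n/2$ contribute at most $r$ to each sum. The sums over $l\in[\max\{n_0,n/2\},n]$ are then at least $r$.

\textit{Step 2. (One large term for each coordinate.)} For $k\in I$, let $j_k$ maximize $\Pi_{j,k}$ over this range. As $\sum_{t\in\mathbb Z}(1+|t|)^{-2}<4$, there is $l_k$ in the same range with $S_{l_k}\Pi_{l_k,k}\ge\frac r4(1+|l_k-j_k|)^{-2}$. Choose $M_k\in\{1,2,4,\dots\}$ with $M_k\delta_n/2\le S_{l_k}\le M_k\delta_n$. Then the event $E_k(l_k,j_k,M_k)$ occurs, where
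\begin{equation*}
E_k(l,j,M):=\{\Pi_{j,k}\ge\Pi_{l,k}\ge x_{|l-j|}\},\qquad x_t:=\frac r{4M\delta_n(1+t)^2}.
\end{equation*}
We claim that
\begin{equation}\label{witness}
\sum_{m\le l,j\le n}\PP_m\big(E_k(l,j,M)\big)\le C(M\delta_n)^p .
\end{equation}
Fix $t=|l-j|$, and let $P_t$ be the product of the $t$ factors by which $\Pi_{l,k}$ and $\Pi_{j,k}$ differ. It is independent of the shorter product. If $l\ge j$, the event is $\{P_t\ge1,\ \Pi_{l,k}\ge x_t\}$. If $l<j$, it is $\{P_t\le1,\ \Pi_{j,k}\ge x_t/P_t\}$. By Lemma \ref{lem mult}(1), the pairs with a given $t$ contribute at most
\begin{equation*}
Cx_t^{-p}\big(\PP(P_t\ge1)+\EE[P_t^p;P_t\le1]\big)\le Cx_t^{-p}\,\EE[P_t]\le Cx_t^{-p}\theta^t.
\end{equation*}
Summing over $t$ proves \eqref{witness}.

\textit{Step 3. (Decoupling.)} Fix deterministic values of $(l_k,j_k,M_k)_{k\in I}$, and let $u$ be the smallest of the times $l_k,j_k$. If these values arise in Step 2, then $u<\tau$, and $i$ is never the leader during $[u,n]$. So the reduced swarm started at $u$ agrees with the true swarm up to time $n$. Consequently the following event $E'$ occurs: $u<\tau$, particle $i$ is not the leader at time $u$, and
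\begin{equation*}
l_k<\tau'\quad\text{and}\quad S'_{l_k}\ge M_k\delta_n/2\qquad\forall k\in I,
\end{equation*}
with the convention $S'_u:=S_u$.

The event $E'$ depends only on $\mc F_u$ and on the noise of the other particles. The event $E_k(l_k,j_k,M_k)$ depends only on the multipliers $A^i_{t,k}$ with $t>u$. These $|I|+1$ events are therefore independent. We have $\EE_m\Gamma_u\le C$ and $\delta_{l_k}\le2^{K_0}\delta_n$. So the moment bounds for $S$ and $S'$, with $q=d(p+1)$, give
\begin{equation*}
\PP_m(E')\le C\big(\max_kM_k\big)^{-q}\le C\prod_{k\in I}M_k^{-p-1}.
\end{equation*}
We now sum over all values of $(l_k,j_k,M_k)_{k\in I}$. By \eqref{witness}, the total probability is at most
\begin{equation*}
C\prod_{k\in I}\ \sum_{M\in\{1,2,4,\dots\}}M^{-p-1}(M\delta_n)^p\le C\delta_n^{\,p\,\dep^-(z)} .
\end{equation*}
This proves \eqref{goal upper}.
\end{proof}

\subsection{Lower bound on the escape probability}\label{sub lower}

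\begin{theorem}\label{thm lower}
There is $\eta_z>0$ such that, for every $K>0$, the following holds with some $c>0$. Let $m$ be large, and let the swarm be $K$--clustered at $z$ at time $m$. Then, with $\PP_m$--probability at least $c\,\delta_m^{\,p\,\dep(z)}$, there is $n>m$ such that $F_n<f(z)-\eta_z$ and the diameter of the swarm exceeds $2K\delta_m$ at all times strictly between $m$ and $n$.
\end{theorem}

\begin{proof}
Choose $y$ with $f(y)<f(z)$ such that $I:=\{k:y_k\ne z_k\}$ has $\dep(z)$ elements. We may assume that $1\in I$. Let $\eta_z:=(f(z)-f(y))/2$, and choose $r>0$ such that $f<f(z)-\eta_z$ on the cube $Q:=y+[-r,r]^d$. With $\nu$ and $C_*$ from Lemma \ref{lem mult}, set
\begin{equation*}
\delta:=\delta_m,\qquad r_1:=\frac{r_0}{6C_*\sqrt d},\qquad T:=\Big\lceil\frac2\nu\log\frac1\delta\Big\rceil .
\end{equation*}
Since $T\le C\log m$, the noise level stays in $[\delta/2,\delta]$ during the next $T+1$ steps. In the rest of the proof, time is counted from $m$.

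\textit{Step 1. (The environment.)} Pick a particle $i$ other than the leader, and start the reduced swarm at time $0$. Let $\mc G$ be generated by $\mc F_m$ and by the noise of the other particles. We call $j\in[0,T]$ \emph{good} if $\tau'>T$ and
\begin{equation*}
|b'_t-z|\le M\delta(1+t),\qquad S'_t\le M\delta(1+|t-j|)\qquad\text{for }1\le t\le T .
\end{equation*}
This event belongs to $\mc G$. We claim that, for $M$ fixed and large, and $m$ large, every given $j$ is good with probability at least $1-1/(2d)$.

By the second moment bound for $S'$, the condition on $S'_t$ fails before $\tau'$ with probability at most $C/M^2$. If $N\ge3$, Lemma \ref{lem conf} shows that the condition on $b'_t$ fails before $\tau'$ with probability at most $C\sum_te^{-cM(1+t)}$. Moreover, Theorem \ref{thm upper} gives $\PP_m(\tau'\le T)\le C/m+CT\delta^p\to0$. If $N=2$, the reduced swarm is a single particle, and $|b'_t-z|\le\delta(K+C\sum_{u\le t}\Xi_u)$ for $t\le\tau'$. The claim then follows from the law of large numbers and from $\delta T=o(r_m)$.

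Let $X'_t$ start at the position of particle $i$ and follow its update rule, with its noise, but with $b'_t$ as consensus point. Put $x_{t,k}:=|X'_{t,k}-b'_{t,k}|$. Given $\mc G$, the coordinates of $X'$ are independent, and their multipliers $A_{t,k}$ are independent copies of $A$. On $\{\tau'>T\}$, as in \eqref{recursion},
\begin{equation}\label{virtual}
|x_{t,k}-A_{t,k}\,x_{t-1,k}|\le(1+A_{t,k})S'_t,\qquad1\le t\le T.
\end{equation}
If $j$ is good, this gives $\EE[x_{j,k}|\mc G]\le C_M\delta$, and $\EE[x_{t,k}|\mc G]\le C_MT\delta$ for all $t\le T$. By Markov's inequality, for $m$ large,
\begin{equation}\label{quiet}
\PP\big(x_{j,k}\le4C_M\delta,\ \max_{t\le T}x_{t,k}\le r_1\ \big|\ \mc G\big)\ge\tfrac12 .
\end{equation}

\textit{Step 2. (An excursion of one coordinate.)} Let $R$ be a large constant, depending on $M$ and $K$. Let $\psi_t$ be given by Lemma \ref{lem mult}(2) with $J:=r_1/(R\delta)$. For $m$ large, $\psi_t=0$ when $t\ge T$. For $j\ge0$ and $t\ge1$ with $j+1+t\le T$, let $E_k(j,t)$ be the event that
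\begin{itemize}
\item $x_{u,k}\le r_1$ for $u\le j$, and $R\delta\le x_{j+1,k}\le2R\delta$;
\item the products $P_u:=A_{j+2,k}\cdots A_{j+1+u,k}$ realize the event which defines $\psi_t$.
\end{itemize}
Suppose that $j$ is good. Given $\mc G$ and a past with $x_{j,k}\le4C_M\delta$, the variable $X'_{j+1,k}-b'_{j+1,k}$ is Gaussian, with mean $O(\delta)$ and standard deviation comparable to $\delta$. Together with \eqref{quiet}, this shows that
\begin{equation}\label{excursion prob}
\PP(E_k(j,t)\,|\,\mc G)\ge c\,\psi_t .
\end{equation}
On $E_k(j,t)$, we divide \eqref{virtual} by the products and sum. For $0\le u\le t$,
\begin{equation*}
\Big|\frac{x_{j+1+u,k}}{P_u}-x_{j+1,k}\Big|\le M\delta\sum_{v=1}^u(2+v)\Big(\frac1{P_v}+\frac1{P_{v-1}}\Big)\le CM\delta\le\frac{R\delta}2 ,
\end{equation*}
if $R$ is large. Therefore
\begin{equation}\label{excursion}
\tfrac12R\delta P_u\le x_{j+1+u,k}\le3R\delta P_u,\qquad0\le u\le t .
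\end{equation}
In particular, the coordinate stays below $3C_*r_1$ up to the final time $j+1+t$, and it is at least $r_1/2$ at that time. Moreover, $j+1$ is the last time in $[0,j+1+t]$ at which it is at most $2R\delta$.

\textit{Step 3. (Simultaneous excursions.)} Consider durations $\mathbf t=(t_k)_{k\in I}$ with $1\le t_k\le t_1<T$, and put $j_k:=t_1-t_k$. All the excursions then end at time $t_1+1$, and $j_1=0$. Let $E(\mathbf t)$ be the event that
\begin{itemize}
\item for $k\in I$, the index $j_k$ is good and $E_k(j_k,t_k)$ occurs;
\item for $k\notin I$, $x_{u,k}\le r_1$ for all $u\le t_1+1$.
\end{itemize}
These events are pairwise disjoint. Indeed, $t_1$ is determined as a first passage time of the products in the first coordinate, and each $j_k$ is then determined by the last observation of Step 2. All the $j_k$ are good with probability at least $1/2$. By \eqref{quiet}, \eqref{excursion prob}, conditional independence and symmetry,
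\begin{equation}\label{total}
\sum_{\mathbf t}\PP_m(E(\mathbf t))\ge c\sum_{\mathbf t}\prod_{k\in I}\psi_{t_k}\ge\frac c{|I|}\Big(\sum_t\psi_t\Big)^{|I|}\ge c\,\delta^{\,p\,\dep(z)} .
\end{equation}

\textit{Step 4. (Back to the true swarm.)} On $E(\mathbf t)$, for $1\le u\le t_1+1$, both $X'_u$ and $b'_u$ lie in $B_{r_0}(z)$. By \eqref{excursion} for the first coordinate,
\begin{equation*}
|X'_u-b'_u|\ge\tfrac12R\delta e^{\nu(u-1)},\qquad\text{while}\quad|b'_u-z|\le M\delta(1+u).
\end{equation*}
For $R$ large, this implies $f(X'_u)>f(b'_u)$ and $|X'_u-b'_u|>2K\delta$. By induction on $u$, particle $i$ does not become the leader and coincides with $X'$ up to time $t_1+1$.

The next step of particle $i$ uses noise which is independent of $E(\mathbf t)$, and we claim that it lands in $Q$ with probability at least $c$. For $k\in I$, the new coordinate is Gaussian, with bounded mean and with standard deviation between two positive constants. For $k\notin I$, its distance from the $k$--th coordinate of the rescaled consensus point is at most $|a'+s\zeta|$, where $|a'|\le1$ is determined by the past and $\zeta\sim\mc N(0,1)$. That coordinate is within $r/2$ of $z_k=y_k$, and $\PP(|a'+s\zeta|\le r/2)\ge c$. This proves the claim, and the theorem follows from \eqref{total}.
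\end{proof}

\section{The cooling criterion and global convergence}\label{sec main}

We can now prove the main results. We first treat non--degenerate objectives in \S\ref{sub morse}, and then general ones in \S\ref{sub general}. By Lemma \ref{lem alpha}, all the statements hold for the scheme \eqref{CBO} with finite or infinite $\alpha_n$, and for arbitrary initial data.

\subsection{Non--degenerate minimizers}\label{sub morse}

\begin{theorem}\label{thm suff}
Let Assumptions \ref{assum f} and \ref{assum par} hold, and let $f$ be Morse. If $\sum_n\delta_n^{\,p\dep_*}=\infty$, then $\dist(\mm_n,\mc M)\to0$ almost surely.
\end{theorem}

\begin{proof}
Put $q:=p\dep_*\ge2$. Fix $\ell>\min f$. Choose $\eta>0$ such that $[\ell-\eta,\ell+\eta]$ contains no critical value except possibly $\ell$, and such that $\eta\le\eta_z$ for every local minimizer $z$ with $f(z)=\ell$. For $m$ large, let
\begin{equation*}
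\bar\tau:=\inf\{n\ge m:\ |F_n-\ell|\ge\eta\}.
\end{equation*}
We shall show that $\bar\tau<\infty$ almost surely. As $m$ is arbitrary, this gives $\PP(|F_\infty-\ell|<\eta)=0$. Countably many such intervals cover $(\min f,\infty)$. So Theorem \ref{thm limit} yields $F_n\to\min f$, and the result follows because $f$ is continuous and coercive.

\textit{Step 1. (Saddle points.)} Let $m\le n<\bar\tau$. If the swarm is $K_3$--clustered at a critical point $z$, then $f(z)=\ell$, and $V_n\ge F_n\ge\ell-K_4\delta_n^2$ with $K_4:=LK_3^2/2$. Denote this event by $\mc C_n$ when $z$ is a local minimizer, and by $\mc S_n$ when it is not. Define
\begin{equation*}
W_n:=\min\{V_n+K_4\delta_n^2,\ \ell\}.
\end{equation*}
Outside $\mc C_n\cup\mc S_n$, Theorem \ref{thm lyap} and Jensen's inequality give $\EE_nW_{n+1}\le W_n$. On $\mc C_n\cup\mc S_n$ we have $W_{n+1}\le\ell=W_n$.

On $\mc S_n$, let $v$ be a unit eigenvector of the Hessian at $z$ with a negative eigenvalue, and let $R$ be a large constant. With probability at least $c(R)>0$, all particles land within $\delta_n$ of $z+R\delta_nv$. In that case $F_{n+1}\le\ell-cR^2\delta_n^2$ and $H_{n+1}\le C$, with $c,C$ independent of $R$, so that $W_{n+1}\le\ell-\delta_n^2$. Altogether,
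\begin{equation*}
\EE_nW_{n+1}-W_n\le-c\,\delta_n^2\,\one_{\mc S_n}.
\end{equation*}
For a large constant $C'$, the non--negative process $\Psi_n:=(V_n-\min f)+C'(W_n-\min f)$ therefore satisfies
\begin{equation*}
\EE_n\Psi_{n+1}-\Psi_n\le-\delta_n^2+C\delta_n^2\,\one_{\mc C_n}\qquad\text{on }\{n<\bar\tau\}.
\end{equation*}
Multiplying by the non--increasing sequence $\delta_n^{q-2}$ and summing, we get
\begin{equation}\label{occupation}
\sum_{n\ge m}\delta_n^q\,\PP(n<\bar\tau)\le\delta_m^{q-2}\,\EE\Psi_m+C\sum_{n\ge m}\delta_n^q\,\PP(\mc C_n,\ n<\bar\tau).
\end{equation}

\textit{Step 2. (Local minimizers.)} Let $E_n$ be the event that $n<\bar\tau$, that $\mc C_n$ holds, and that the escape described in Theorem \ref{thm lower}, with $K=K_3$, takes place from time $n$. On $E_n$, the time $n$ is the last one in $[m,\bar\tau)$ at which the swarm is $K_3$--clustered. So the events $E_n$ are disjoint, and
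\begin{equation*}
1\ge\sum_{n\ge m}\PP(E_n)\ge c\sum_{n\ge m}\delta_n^q\,\PP(\mc C_n,\ n<\bar\tau).
\end{equation*}
The left--hand side of \eqref{occupation} is thus finite. Since $\sum_n\delta_n^q=\infty$, we conclude that $\PP(\bar\tau=\infty)=0$.
\end{proof}

\begin{theorem}\label{thm nec}
Let Assumptions \ref{assum f} and \ref{assum par} hold, and let $z$ be a non--global local minimizer with a positive definite Hessian. If $\sum_n\delta_n^{\,p\,\dep^-(z)}<\infty$, then $\PP(\mm_n\to z)>0$, whatever the initial data.
\end{theorem}

\begin{proof}
At any time $m\ge2$, the configuration has an everywhere positive density. So it is $1$--clustered at $z$ with positive probability. For $m$ large, Theorem \ref{thm upper} then gives $\PP_m(\tau=\infty)\ge1/2$. By \eqref{log bound} and the Borel--Cantelli lemma, $|b_n-z|=O(\delta_n\log n)$ almost surely on $\{\tau=\infty\}$.
\end{proof}

The two theorems match as soon as exact ties are excluded.

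\begin{assum}\label{assum generic}
The function $f$ is Morse, and it has a non--global local minimizer $z$ with $\dep^-(z)=\dep_*$.
\end{assum}

\begin{remark}
Let $f$ be Morse with a non--global local minimizer. Assumption \ref{assum generic} is automatic if $\dep_*=1$, and it is generic otherwise. To see this, replace $f$ by $f-\sum_j\varepsilon_j\varphi_j$, where $\varphi_j$ is a cut--off function equal to $1$ near the local minimizer $z_j$ and supported in a small ball around it. For small $\varepsilon$, the critical points do not change. On each of the finitely many coordinate subspaces through $z_j$, the minimum outside that ball does not depend on $\varepsilon_j$. For almost every $\varepsilon$, it therefore differs from the value at $z_j$, and $\dep^-=\dep$ at all non--global local minimizers.
\end{remark}

\begin{corollary}\label{cor iff}
Let Assumptions \ref{assum f}, \ref{assum par} and \ref{assum generic} hold. For every $N\ge2$ and all initial data,
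\begin{equation*}
\PP\big(\dist(\mm_n,\mc M)\to0\big)=1\quad\Longleftrightarrow\quad\sum_n\delta_n^{\,p\dep_*}=\infty .
\end{equation*}
If the series converges, then convergence in probability fails as well. In particular, the schedule $\delta_n=n^{-\gamma}$, $\gamma>0$, is globally convergent if and only if $\gamma\le1/(p\dep_*)$.
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm suff} and \ref{thm nec}.
\end{proof}

\begin{corollary}\label{cor rate}
In the situation of Theorem \ref{thm suff}, suppose that $\mc M=\{x_*\}$ and $\delta_n=n^{-\gamma}$, with $0<\gamma\le1/(p\dep_*)$. Then, almost surely,
\begin{equation*}
\limsup_{n\to\infty}\frac{n^\gamma}{\log n}\,|\mm_n-x_*|<\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\,n^\gamma\,|\mm_n-x_*|>0 .
\end{equation*}
\end{corollary}

\begin{proof}
We use \S\ref{sub conf} with $z=x_*$. Since $\gamma\le1/2$, we have $r_n=r_0$ for $n$ large. By Theorem \ref{thm suff}, almost surely $\tau=\infty$ for some starting time $m$. The first claim follows from \eqref{log bound} and the Borel--Cantelli lemma, applied for each $m$. By \eqref{update}, each particle has a density bounded by $C\delta_n^{-d}$ at time $n\ge2$. Hence $\PP(|b_n-x_*|\le\varepsilon\delta_n)\le C\varepsilon^d$ for every $\varepsilon>0$. By Fatou's lemma, the event $|b_n-x_*|=o(\delta_n)$ is null.
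\end{proof}

Under Assumption \ref{assum generic}, the exponent $1/(p\dep_*)$ is thus the best one that a globally convergent power schedule can achieve.

\subsection{Degenerate and non--discrete minimizers}\label{sub general}

We now drop the Morse condition. The local and global minimizers may then form, for instance, curves or surfaces. The leader may jump along such a set, and we use a cruder escape mechanism which tolerates changes of leader.

\begin{theorem}\label{thm general}
Let Assumptions \ref{assum f} and \ref{assum par} hold, and set
\begin{equation*}
q_1:=-d\log_2\PP(\sigma\sqrt h\,|\zeta|\ge2),\qquad q:=(d+1)q_1+1 .
\end{equation*}
If $\sum_n\delta_n^{\,q}=\infty$, then $\dist(\mm_n,\mc M)\to0$ almost surely.
\end{theorem}

\begin{proof}
Suppose not. By Theorem \ref{thm limit}, there are $\min f<\ell_1<\ell_2$ and an arbitrarily large $m$ such that $\bar\tau:=\inf\{n\ge m:F_n\notin[\ell_1,\ell_2]\}$ is infinite with probability $\eta>0$. Before $\bar\tau$, the leader stays in a compact set. So these times are tame, and \eqref{crude} gives
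\begin{equation}\label{bounded}
\sup_{n\ge m}\ \EE\Big[\sum_i|Y^i_n|_1;\ n<\bar\tau\Big]<\infty .
\end{equation}

Let $\varrho_n:=\max_i\min_k|Y^i_{n,k}|$. For $n<\bar\tau$, let $i$ attain this maximum, and let $b'$ be the best of the other particles at time $n+1$. Given $\mc F_n$, the coordinates of $X^i_{n+1}$ are independent of each other and of $b'$. They are Gaussian, with standard deviations at least $s\max\{\delta_n,\varrho_n\}$. So with probability at least $2^{-q_1}$, each of them differs from the corresponding coordinate of $b'$ by at least $2\max\{\delta_n,\varrho_n\}$. The new leader is either $X^i_{n+1}$ or $b'$, and in both cases $\varrho_{n+1}\ge2\max\{\delta_n,\varrho_n\}$.

Put $T_n:=\lceil\log_2(1/\delta_n)\rceil$. By iteration, with probability at least $\eta\,2^{-q_1}\delta_n^{q_1}$, we have $n<\bar\tau$ and either $\bar\tau\le n+T_n$ or $\varrho_{n+T_n}\ge1$. By \eqref{bounded}, at the cost of half of this probability, we may also require that $\sum_i|Y^i_{n+T_n}|_1\le C\delta_n^{-q_1}$ if $n+T_n<\bar\tau$. In the latter case, by \eqref{update}, the next position of some particle has a density at least $c\delta_n^{dq_1}$ on a fixed ball contained in $\{f<\ell_1\}$. Hence
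\begin{equation*}
\PP(n<\bar\tau\le n+T_n+1)\ge c\,\delta_n^{(d+1)q_1}.
\end{equation*}
Since $T_n$ is non--decreasing, $\sum_{n\ge m}(T_n+1)^{-1}\one\{n<\bar\tau\le n+T_n+1\}\le1$. Taking expectations and using $T_n+1\le C/\delta_n$, we obtain $\sum_n\delta_n^q<\infty$, a contradiction.
\end{proof}

\begin{remark}
When there are several minimizers, the finiteness of the swarm is an advantage. Let $f$ be even with $\mc M=\{\pm x_*\}$, $x_*\ne0$. If the initial law is symmetric, the solution of the mean--field equation stays symmetric, and its consensus point equals $0$ for all $t$ and $\alpha$. The mean--field statement on multiple minimizers in \cite[\S4.2]{HKS} therefore needs an additional hypothesis. Theorems \ref{thm suff} and \ref{thm general} cover symmetric objectives and symmetric initial data.
\end{remark}

\section{Practical aspects}\label{sec practical}

\textit{The exponent $p$.} For fixed $q>0$, one has $\EE[A^q]=1+hq\big(\frac{\sigma^2}2(q-1)-\lambda\big)+o(h)$. Hence $p\to1+2\lambda/\sigma^2$ as $h\to0$. The values $\lambda=1$, $\sigma=0.5$, $h=0.01$ of \cite[\S5]{HKS} give $p\approx9$. At the stability boundary $\sigma^2=2\lambda-\lambda^2h$, one has $p=2$. A stronger multiplicative noise thus permits faster cooling, whereas a larger swarm does not change the threshold.

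\textit{The depth $\dep_*$.} Suppose that $f$ is a sum of functions of disjoint blocks of coordinates. Any non--optimal point can be improved within a single block. So $\dep_*$ is at most the size of the largest block, which is the intrinsic dimension of \cite{BRV2}. Unlike separability, an upper bound on the depth of a Morse function survives small $C^2$ perturbations, because the inequality in \eqref{def depth} is strict.

For example, the Rastrigin function $\sum_k(x_k^2+10-10\cos2\pi x_k)$ is Morse, satisfies Assumption \ref{assum f}, and has $\dep_*=1$. With
\begin{equation*}
N=2,\qquad\sigma^2=2\lambda-\lambda^2h,\qquad\delta_n=n^{-1/2},\qquad\kappa_n=\frac n{n+1},\qquad\alpha_n=2^n,
\end{equation*}
Corollary \ref{cor rate} gives $|\mm_n-x_*|=O(n^{-1/2}\log n)$ almost surely, in every dimension. The same holds for small, non--separable $C^2$ perturbations. These statements are asymptotic, and the constants depend on $d$.

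At the other extreme, subtract from $|x|^2$ a deep bump supported near $(1,\dots,1)$, chosen so that the result is Morse. Then $\dep^-(0)=d$. So $\sum_n\delta_n^{\,pd}=\infty$ is necessary and sufficient for a schedule to succeed on \emph{all} Morse objectives satisfying Assumption \ref{assum f}.

\section{Conclusion}\label{sec conclusion}

\subsection{Summary of the results}

We have analyzed the scheme \eqref{CBO} with a fixed time step, any $N\ge2$ and arbitrary initial data, under Assumptions \ref{assum f} and \ref{assum par}.
\begin{itemize}
\item For Morse objectives, $\sum_n\delta_n^{\,p\dep_*}=\infty$ implies almost sure convergence of the consensus point to the set of global minimizers. For generic multimodal ones, this condition is also necessary.
\item If the global minimizer of a Morse objective is unique, the error under a power schedule satisfying this condition is of order $\delta_n$, up to a logarithm.
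\item For general objectives, a sufficiently slow polynomial schedule still gives convergence.
\end{itemize}

\subsection{Open directions}

The following questions are not settled here.
\begin{itemize}
\item Our objectives are smoother than those of \cite{HKS}. We do not know whether Theorem \ref{thm limit} holds for locally Lipschitz functions.
\item The exponent in Theorem \ref{thm general} has not been optimized. It would be interesting to find the exact threshold for a manifold of local minimizers.
\item We need $1-\kappa_n=O(\delta_n^2)$ and a polynomially large $\alpha_n$. A fixed $\kappa<1$, or a slowly growing $\alpha_n$, may lead to other regimes.
\item For the particle system in continuous time, we expect the criterion $\int^\infty\delta_t^{(1+2\lambda/\sigma^2)\dep_*}\,{\rm d}t=\infty$. Our constants are not uniform in $h$, so this does not follow from the present proofs.
\end{itemize}

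\appendix

\section{Reduction to infinite inverse--temperature}\label{app}

This appendix contains the proof of Lemma \ref{lem alpha}. We use the criterion of Kabanov, Liptser and Shiryaev \cite[Chapter VII, \S6]{Shi} in the following form. Consider two Markov chains with the same initial state and positive transition densities $\mathsf p_n(x,\cdot)$ and $\mathsf p'_n(x,\cdot)$, and let $\mc H_n(x):=1-\int\sqrt{\mathsf p_n(x,y)\mathsf p'_n(x,y)}\,{\rm d}y$. If $\sum_n\mc H_n(X_n)<\infty$ almost surely under both laws, then the two laws are equivalent.

We apply this to the schemes with parameters $\alpha_n$ and $\infty$. Below, $\mm_n$ and $b_n$ denote the two consensus points computed from the same configuration. Both kernels are products of $Nd$ one--dimensional Gaussian laws, with standard deviations at least $s\delta_n$. Their means and standard deviations differ by at most $C|\mm_n-b_n|$. For $\mc N(\mu_1,s_1^2)$ and $\mc N(\mu_2,s_2^2)$, the quantity $\mc H$ is at most $((\mu_1-\mu_2)^2+(s_1-s_2)^2)/(s_1^2+s_2^2)$, and it is subadditive over products. Hence
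\begin{equation}\label{hellinger}
\mc H_n(X_n)\le C|\mm_n-b_n|^2/\delta_n^2 .
\end{equation}
The next two estimates hold under either law.

\textbullet\ \textit{Growth.} Both consensus points lie in the convex hull of the particles. So $1+\max_i|X^i_{n+1}|\le C\Xi_{n+1}(1+\max_i|X^i_n|)$. By the law of large numbers, almost surely $\max_i|X^i_n|\le e^{Cn}$ for all sufficiently large $n$.

\textbullet\ \textit{Separation of the values.} Given $\mc F_{n-1}$, the particles at time $n$ are independent, and the law of each is a mixture of laws $\mc N(x,s^2\delta_n^2I_d)$. The suprema of such a Gaussian density over the cubes of the unit lattice sum to at most $C\delta_n^{-d}$. Let $\varepsilon_n:=(\delta_n/n)^{(d+2)/\chi}$. By Assumption \ref{assum f}(3), for $i\ne j$,
\begin{equation*}
\PP\big(|f(X^i_n)-f(X^j_n)|\le\varepsilon_n\big)\le C\delta_n^{-d}\varepsilon_n^\chi\le Cn^{-d-2}.
\end{equation*}
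By the Borel--Cantelli lemma, the $N$ values are eventually $\varepsilon_n$--separated.

\textbullet\ \textit{Conclusion.} By Assumption \ref{assum par}(3), $\alpha_n\varepsilon_n\ge(n/\delta_n)^2$. Under either law, almost surely, for all sufficiently large $n$,
\begin{equation*}
|\mm_n-b_n|\le2N\exp\big(Cn-(n/\delta_n)^2\big).
\end{equation*}
Thus $|\mm_n-b_n|=o(\delta_n)$, and the right--hand side of \eqref{hellinger} is summable. \qed

\end{document}
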